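# A Sharp Survival Threshold for Networks with Random Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population that diffuses on a graph and dies at a set of sinks persists when the Dirichlet eigenvalue of the habitat is at most the reaction-to-diffusion ratio $\rho$. We locate this threshold for random sinks on any weighted graph satisfying two conditions: a random walk spreads quickly over a volume containing many sinks, and the vertex capacities are not too uneven. Every patch of vertices has an explicit deterministic cost. Survival is decided by whether the largest sum of $e^{-\text{cost}}$ over disjoint patches is above or below one, up to factors $1\pm\epsilon$ in $\rho$ and in the costs.

For connected vertex-transitive graphs of bounded degree with $n$ vertices and $1\ll s\ll n$ sinks, no further condition is needed, and the criterion compares $\log s$ with a single variational quantity. As applications we find the first-order asymptotics of the eigenvalue for sparse sinks on expanders and on tori at the critical density, including the planar torus with $n^\alpha$ sinks, $0<\alpha<1$.

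## 1 Introduction

A population in a fragmented habitat persists only if local growth outweighs dispersal into hostile ground. In the KiSS model [10, 16] the density solves $\partial_tu=D\nabla^2u+ru$ in a domain with absorbing boundary. Persistence means that the principal Dirichlet eigenvalue is at most $\rho=r/D$. For an interval this gives the critical patch size $\pi/\sqrt\rho$.

Apollonio, Tora and Vergni [2] study the discrete problem. The habitat is a graph with $n$ vertices, $s$ of which are sinks, and the survival condition is $\xi\le\rho$. Here $\xi$ is the least eigenvalue of the Laplacian with the rows and columns of the sinks deleted. For the binomial random graph they prove $\xi\sim sp$ when $sp\gg\log n$ and $\lim s/n<1$; small sink sets were treated earlier in [13]. They note that a general spectral characterization of survival thresholds on networks is missing, and they leave structured networks open.

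In the regime of [2] every vertex is adjacent to many sinks, so geometry plays no role. The Euclidean theory shows that three things can happen otherwise.

- Very sparse sinks act as a uniform mortality proportional to their capacity. This is the crushed ice problem [14].
- At fixed density the population survives in a rare sink-free clearing. This is the theory of Donsker and Varadhan [8], Sznitman [17] and Antal [1]; see [7] for finer results on $\mathbb Z^d$.
- In between, the best refuge is only partly cleared. Merkl and Wüthrich [11] found a variational formula for the eigenvalue in a critically scaled soft Poisson potential. Van den Berg, Bolthausen and den Hollander [5] found one for the averaged survival probability among hard traps.

We prove one criterion that covers all three mechanisms. Under two conditions on the heat kernel and the capacities, it requires no symmetry, degree bound or growth assumption (Theorem 1). For connected vertex-transitive graphs of bounded degree with $1\ll s\ll n$, both conditions can be dropped (Theorem 2). The criterion is an expectation threshold in the spirit of Kahn and Kalai. The general theorem of that kind [12] loses a logarithmic factor, whereas here the loss is $1+o(1)$. To our knowledge, the resulting eigenvalue asymptotics for hard sinks in the intermediate regime are new even on the torus (Theorem 3).

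The Euclidean proofs coarse-grain space into boxes, and a general graph has no boxes. We instead encode the eigenvector by a sparse random sample of vertices and count the possible samples by spanning trees.

## 2 Survival in networks with random sinks

A *network* is a set $V$ of $n$ vertices with symmetric weights $a_{xy}\ge0$. A *graph* has weights $0$ and $1$. The Laplacian is $Lf(x)=\sum_ya_{xy}(f(x)-f(y))$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell^2$ and $\ell^1$ norms, $\#$ for cardinality, $\mathcal E(f,g)=\langle f,Lg\rangle$ and $\mathcal E(f)=\mathcal E(f,f)$. Products of functions are pointwise. For a function $v\ge0$ and a *patch* $U\subseteq V$, put
$$\mathcal R_v(f)=\frac{\mathcal E(f)+\langle v,f^2\rangle}{\|f\|^2},\qquad \lambda(U,v)=\min\{\mathcal R_v(f):f\ne0,\ f=0\text{ off }U\}.$$
An empty minimum is $\infty$.

Let $N_x$, $x\in V$, be independent Poisson variables of mean $\nu>0$, and let $S=\{x:N_x\ge1\}$. Thus each vertex is a sink independently with probability $1-e^{-\nu}$. Set $s=\nu n$. The Dirichlet eigenvalue is $\xi=\lambda(V\setminus S,0)$. As in [2], the habitat is *healthy* if $\xi\le\rho$ and *deadly* otherwise.

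Write $P_t=e^{-tL}$, $\Gamma_b=(L+b)^{-1}$ and $R_b=b\Gamma_b$. The *capacity* and the *effective mortality* at $x$ are
$$\kappa(x)=\frac1{\Gamma_\rho(x,x)}=\min_{f(x)=1}\big(\mathcal E(f)+\rho\|f\|^2\big),\qquad m(x)=\nu\kappa(x).$$
Let $\mathbb P^w$ be the law under which $N_x$ has mean $\nu w(x)$, where $w\in[0,1]^V$. Its relative entropy with respect to $\mathbb P$ is
$$\operatorname{Ent}(w)=\nu\sum_xh(w(x)),\qquad h(y)=y\log y-y+1 .$$
On $[0,1]$ the function $h$ is convex, decreases from $1$ to $0$, and satisfies $h(y)\ge(1-y)^2/2$. The *cost* of a patch at level $r$ is the least entropy of a thinning of the sinks that makes it viable:
$$J_r(U)=\min\{\operatorname{Ent}(w):\lambda(U,mw)\le r\}.\tag{1}$$
Here $m$ is always computed at $\rho$, whatever the level $r$. For $\epsilon\in(0,1)$ define
$$\Sigma_\pm=\max\sum_i\exp\big(-(1\mp\epsilon)J_{(1\pm\epsilon)\rho}(U_i)\big),\tag{2}$$
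where the maximum is over families of pairwise disjoint patches.

We consider sequences of networks $G_n$, with $\nu$ and $\rho$ depending on $n$. "Whp" means with probability tending to one.

### 2.1 Recall on heat kernels and Poisson variables

The matrices $P_t$ and $R_b$ are symmetric and stochastic. The largest entry of $P_t$ is on the diagonal, and $P_t(x,x)$ is nonincreasing in $t$ and at least $1/n$. Adding a nonnegative diagonal matrix to $L$, or deleting the rows and columns of some vertices, decreases the entries of $\Gamma_b$ and keeps them nonnegative. We have $\mathcal E(|f|)\le\mathcal E(f)$ and $\mathcal E(f_+)\le\mathcal E(f,f_+)\le\mathcal E(f)$. The spectral theorem gives
$$\|f-P_tf\|^2\le t\mathcal E(f),\qquad\|f-R_bf\|^2\le\mathcal E(f)/b,\qquad\langle f,P_tf\rangle\ge e^{-t\mathcal R_0(f)}\|f\|^2.\tag{3}$$

If $\mathbb E_a$ denotes expectation at Poisson mean $a$ and $F$ is bounded, then
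$$\frac{d}{da}\mathbb E_aF(N)=\sum_x\mathbb E_a[F(N+1_x)-F(N)],\qquad\mathbb E_a[N_xF(N)]=a\,\mathbb E_aF(N+1_x).\tag{4}$$
Every event $E$ satisfies the entropy inequality
$$\mathbb P^w(E)\log\frac1{\mathbb P(E)}\le\operatorname{Ent}(w)+\log2.\tag{5}$$

## 3 Results

**Theorem 1.** *Let $G_n$ be networks, let $\nu$ be bounded, and assume the following.*

*(a) For every fixed $t>0$, $\ \max_xP_{t/\rho}(x,x)=o(\nu)$.*

*(b) Every subsequence has a further subsequence along which either $\max_xm(x)=O(\rho)$ (the soft case) or $\min_xm(x)/\rho\to\infty$ (the hard case).*

*Then for each $\epsilon\in(0,1)$ there are $\omega_n\to\infty$ such that, for all large $n$:*

*(i) $\mathbb P(\xi>\rho)\le\exp(-\omega_n\Sigma_-)$;*

*(ii) if $\Sigma_+<1$, then $\mathbb P(\xi\le\rho)\le\Sigma_+/\omega_n$.*

*In particular, the habitat is healthy whp if $\Sigma_-\ge1$, and deadly whp if $\Sigma_+<1$.*

Assumption (a) says that, within a fraction of the growth time $1/\rho$, the law of a walker spreads over a volume containing many sinks. It implies $s\to\infty$. Assumption (b) holds whenever $\max\kappa=O(\min\kappa)$, and it cannot be omitted (Remark 3). Both hold for *every* sequence of connected graphs if $s\to\infty$ and $\rho=o(\nu^2)$ (Remark 2). When $\Sigma_+<1$, the theorem also bounds the small probability of survival from both sides.

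On homogeneous networks the sum over patches reduces to one quantity, $I(r)=J_r(V)$.

**Theorem 2.** *Let $G_n$ be vertex-transitive networks and let $\nu$ be bounded. Assume either that (a) holds, or that the $G_n$ are connected graphs of bounded degree with $s\to\infty$ and $\min(\nu,\rho)\to0$. Then, for every $\epsilon\in(0,1)$,*
$$\lim_{n\to\infty}\mathbb P(\xi\le\rho)=\begin{cases}1&\text{if }\ \log s\ge(1+\epsilon)\,I((1-\epsilon)\rho),\\[2pt]0&\text{if }\ \log s\le(1-\epsilon)\,I((1+\epsilon)\rho).\end{cases}$$

For these networks, the critical habitat size sought in [2] is therefore determined by the equation $\log(\nu n)=I(\rho)$. In the hard case, $I$ is essentially $\nu$ times the classical critical patch size (Remark 1). The next theorem evaluates the criterion in the other two regimes.

**Theorem 3.** *Let $1\ll s\ll n$.*

*(i) Let $G_n$ be graphs with maximum degree $\Delta\ge1$ and second Laplacian eigenvalue $\lambda_2\ge c\Delta$, for a fixed $c>0$. Let $L^+$ be the pseudoinverse of $L$, and let $\bar\kappa=n^{-1}\sum_x1/L^+(x,x)$. Then $\xi/(\nu\bar\kappa)\to1$ in probability.*

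*(ii) Let $G_n$ be the discrete torus of fixed dimension $d\ge2$ and side $n^{1/d}$. Let $p_t$ be the on-diagonal heat kernel of $\mathbb Z^d$. Put $m_*=4\pi\nu/\log(1/\nu)$ if $d=2$, and $m_*=\nu/\int_0^\infty p_t\,dt$ if $d\ge3$. If $\nu^{-1}m_*^{d/2}\log s\to z\in(0,\infty)$, then in probability*
$$\frac\xi{m_*}\to\Theta_d(z):=\inf\Big\{\int_{\mathbb R^d}\big(|\nabla f|^2+wf^2\big):\ \int f^2=1,\ \ 0\le w\le1,\ \ \int h(w)\le z\Big\}.$$

By monotone coupling, Theorem 3 also holds for exactly $s$ uniformly chosen sinks.

For $\mathbb G(n,p)$ with $np\gg\log n$, all nonzero Laplacian eigenvalues are $(1+o(1))np$ whp. So (i) gives $\xi\sim sp$ without the condition $sp\gg\log n$.

A random $\Delta$-regular graph, with $\Delta\ge3$ fixed, is whp a locally tree-like expander. Hence $L^+(x,x)=\int_0^\infty(P_t(x,x)-1/n)\,dt$ approaches its value on the regular tree for all but $o(n)$ vertices, and
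$$\xi\sim\frac{\Delta(\Delta-2)}{\Delta-1}\cdot\frac sn .$$
This is strictly less than the mean number of adjacent sinks, which governs the regime of [2].

On the planar torus with $s=n^\alpha$, $0<\alpha<1$, part (ii) gives
$$\xi\cdot\frac{n\log(n/s)}{4\pi s}\to\Theta_2\Big(\frac{4\pi\alpha}{1-\alpha}\Big).$$
Every potential well in the plane has a bound state, so the limit is less than $1$. The uniform-mortality prediction is thus wrong for every such $\alpha$.

## 4 Proofs

We begin with four lemmas. Until the end of the proof of Theorem 1 we assume (a) and that $\nu$ is bounded. We also take $\rho=1$. This is no loss, since dividing the weights by $\rho$ divides $\xi$ and $m$ by $\rho$ and preserves $\Sigma_\pm$.

Call $g\ne0$ *$A$-flat* if
$$0\le g\le1,\qquad\|g\|_1\le A\|g\|^2,\qquad\mathcal E(g)\le3\|g\|^2 .$$
For such $g$, (3) gives $e^{-3}\|g\|^2\le\langle g,P_1g\rangle\le A^2\|g\|^4\max_xP_1(x,x)$. Hence, for fixed $A$,
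$$\nu\|g\|^2\to\infty\quad\text{uniformly over $A$-flat }g.\tag{6}$$
By Cauchy–Schwarz we also have, for all $w\in[0,1]^V$,
$$\langle1-w,g^2\rangle^2\le2\|g\|^2\operatorname{Ent}(w)/\nu.\tag{7}$$

The first lemma is a form of the truncation method of [3].

**Lemma 1.** *For $\eta\in(0,1)$ there is $A_0=A_0(\eta)$ with the following property. If $v\ge0$ and $\lambda(U,v)\le2$, then some $A_0$-flat $g$ supported in $U$ satisfies $\mathcal R_v(g)\le\lambda(U,v)+\eta$.*

**Proof.** Let $r=\lambda(U,v)$, and let $f\ge0$ be a minimizer with $\|f\|=1$. For $\tau,u>0$ put $g_u=\min((f-\tau u)_+,u)$ and $\ell=\log(1+1/\tau)$. By scaling,
$$\int_0^\infty g_u(x)^2\frac{du}u=c_\tau f(x)^2,\qquad\text{where } c_\tau\ge\int_{1/(1+\tau)}^{1/\tau}(1-2\tau u)\frac{du}u\ge\ell-2 .$$
If $f(x)\ge f(y)$, then
$$(g_u(x)-g_u(y))^2\le(f(x)-f(y))\int_{f(y)}^{f(x)}1\{\tau u<z<(1+\tau)u\}\,dz .$$
Therefore $\int\mathcal E(g_u)\,du/u\le\ell\,\mathcal E(f)\le c_\tau\mathcal E(f)+4$. Also $\int\tau\|g_u\|_1\,du\le1/2$. Choose $\tau$ so that $\eta c_\tau\ge5$. Then
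$$\int_0^\infty\big(\mathcal E(g_u)+\langle v,g_u^2\rangle+\tau u\|g_u\|_1-(r+\eta)\|g_u\|^2\big)\frac{du}u<0 .$$
Take $u$ at which the integrand is negative, and set $g=g_u/u$ and $A_0=3/\tau$. ∎

The second lemma replaces the Vitali covering lemma.

**Lemma 2.** *Let $\eta\in(0,1)$, $A\ge1$ and $\tau=\eta/(28A)$. There is $C=C(\eta,A)$ such that every finite list $g_1,g_2,\dots$ of $A$-flat functions admits an index set $\mathcal I$, pairwise disjoint patches $U_i\subseteq\{g_i>\tau\}$, and functions $u_i\ge0$, $i\in\mathcal I$, with these properties:*

1. *$\lambda(U_i,v)\le\mathcal R_v(g_i)+\eta$ whenever $v\ge0$ and $\mathcal R_v(g_i)\le3$;*
2. *$\|u_i\|_1\le C\|g_i\|^2$;*
3. *$\sum_{i\in\mathcal I,\,i\le l}\langle u_i,g_l\rangle\ge\|g_l\|^2$ for every index $l$ of the list.*

**Proof.** Put $\sigma=\eta/28$, $k_i=\|g_i\|^2$ and $B_i=\{g_i>\tau\}$. Flatness gives
$$\#B_i\ge\sum_{B_i}g_i\ge\sum_{B_i}g_i^2\ge(1-\sigma)k_i.\tag{8}$$
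Let $e_i$ minimize $\langle e,(L+1)e\rangle$ subject to $e\ge1$ on $B_i$. Then $\mu_i=(L+1)e_i$ is nonnegative and is supported where $e_i=1$. Hence $e_i\ge0$ and $-Le_i\le e_i$. Comparison with $g_i/\tau$ gives
$$\|e_i\|_1=\|\mu_i\|_1=\langle e_i,\mu_i\rangle\le4k_i/\tau^2 .$$
Set $u_i=e_i/\sigma$, so that property 2 holds.

Go through the list in order. At index $l$, let $e=\sum_{i\in\mathcal I,\,i<l}e_i$, and put $l$ in $\mathcal I$ if $\langle e,g_l\rangle<\sigma k_l$. Property 3 holds for rejected indices by definition, and for accepted ones by (8).

For an accepted $l$, let $U_l$ be the support of $g'=(g_l-\tau-e)_+$. It lies in $B_l$ and misses $B_i$ for every earlier accepted $i$. Since $g'^2\ge g_l^2-2g_l(\tau+e)$, we have $\|g'\|^2\ge(1-4\sigma)k_l$. Moreover,
$$\mathcal E(g')\le\mathcal E(g_l-e,g')\le\tfrac12\mathcal E(g_l)+\tfrac12\mathcal E(g')+\langle e,g_l\rangle ,$$
so $\mathcal E(g')\le\mathcal E(g_l)+2\sigma k_l$. As $0\le g'\le g_l$, it follows that $\mathcal R_v(g')\le(\mathcal R_v(g_l)+2\sigma)/(1-4\sigma)$. This gives property 1. ∎

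Let $g$ be $A$-flat and let $B=\{g>\tau\}$, with $\tau$ as in Lemma 2. Applying the lemma to the list consisting of $g$ alone gives
$$\lambda(B,0)\le\mathcal R_0(g)+\eta,\qquad\#B\ge\|g\|^2/2.\tag{9}$$
Jensen's inequality on $B$ then gives, for $y\in[0,1]$,
$$\langle w,g^2\rangle\le\tfrac12y\tau^2\|g\|^2\quad\Longrightarrow\quad\operatorname{Ent}(w)\ge h(y)\,\nu\,\#B.\tag{10}$$

For $b\ge1$ define a bounded version of the Dirichlet form of the habitat:
$$Q_S(\phi)=\min_{f|_S=0}\big(\mathcal E(f)+b\|f-\phi\|^2\big)=b\|\phi\|^2-b^2\langle\phi,\Gamma_b^S\phi\rangle .$$
Here $\Gamma^S_b$ is the inverse of the restriction of $L+b$ to $V\setminus S$, extended by zero. Thus $\sqrt{Q_S}$ is a seminorm bounded by $\sqrt b\,\|\cdot\|$. With $\psi=R_b\phi$, completing the square gives
$$\mathcal E(f)+b\|f-\phi\|^2=\mathcal E(\psi)+b\|\psi-\phi\|^2+\langle\psi-f,(L+b)(\psi-f)\rangle.\tag{11}$$

The next lemma is the main step. It shows that survival is always witnessed within a deterministic family of test functions whose local entropy is negligible. The strategy is that of the container method [4, 15]. The sampling is Maurey's empirical method, and the lower bound on spanning trees is a contraction argument as in [9].

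**Lemma 3.** *For $\eta\in(0,1/10]$ there are $A=A(\eta)$ and $b_0=b_0(\eta)$ with the following property. For each fixed $b\ge b_0$ and all large $n$, there is a deterministic finite family of functions $\phi_Y\in[0,1]^V$ with weights $\pi_Y>0$, such that each $\psi_Y=R_b\phi_Y$ is $A$-flat and:*

1. *for every $S$ with $\xi\le1$, the indices $Y$ satisfying $Q_S(\phi_Y)\le(1+5\eta)\|\psi_Y\|^2$ have total weight at least $1/2$;*
2. *for every fixed $c>0$, $\ \max_x\sum_Y\pi_Y\psi_Y(x)e^{-c\nu\|\psi_Y\|^2}\to0$.*

**Proof.** Take $A_0$ from Lemma 1, and set $A=8A_0/\eta$ and $\zeta=\eta/(8bA_0)$. Fix $t>0$ small in terms of $\eta$ and $b$. Put
$$\delta=\max_xP_t(x,x),\qquad\theta=\sqrt{\delta\nu},\qquad T=P_tR_bP_t .$$
By (a), $\delta\ll\theta\ll\nu$, so $\theta\le1$ for large $n$. The matrix $T$ is symmetric and stochastic.

Call a nonempty set $Y\subseteq V$ *cohesive* if $\langle1_{Y'},T1_{Y\setminus Y'}\rangle\ge\zeta\theta$ for every nonempty proper subset $Y'$ of $Y$. Define
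$$\phi_Y=\min(1,\theta^{-1}P_t1_Y),\qquad\pi_Y=\theta^{\#Y}.$$
The family is indexed by the cohesive sets with $\#Y/\theta\le A\|\psi_Y\|^2$ and $\mathcal E(\psi_Y)\le3\|\psi_Y\|^2$. These $\psi_Y$ are $A$-flat, because $\|\psi_Y\|_1\le\#Y/\theta$.

*Property 2.* Give a tree the weight $\prod T(x,y)$, the product being over its edges. Let $Y$ be cohesive with $\#Y=l$. Build a spanning tree of $Y$ by repeatedly joining two components. When there are $j\ge2$ components, the available edges have total weight at least $j\zeta\theta/2$. Each tree arises in $(l-1)!$ orders, so the spanning trees of $Y$ have total weight at least $(\zeta\theta/2)^{l-1}$.

On the other hand, since $T$ is stochastic, Cayley's formula shows that all trees in $V$ with $l$ vertices containing a given vertex $z$ have total weight at most $l^{l-2}/(l-1)!\le e^l$. Hence
$$\sum_{\substack{Y\ni z\text{ cohesive}\\\#Y=l}}\theta^{l-1}\le(2e/\zeta)^l .$$
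Members of the family satisfy $\psi_Y(x)\le\theta^{-1}\sum_{z\in Y}(R_bP_t)(x,z)$ and $\|\psi_Y\|^2\ge\#Y/(A\theta)$. The sum in property 2 is therefore at most
$$\sum_{l\ge1}(2e/\zeta)^le^{-cl\nu/(A\theta)},$$
which tends to $0$.

*Property 1.* Fix $S$ with $\xi\le1$. Lemma 1 gives an $A_0$-flat $g$ that vanishes on $S$ and satisfies $\mathcal E(g)\le(1+\eta)k$, where $k=\|g\|^2$. Let $Z$ contain each vertex $z$ independently with probability $\theta g(z)$, and put $\Phi_0=\theta^{-1}P_t1_Z$. Then
$$\mathbb E\,\#Z/\theta\le A_0k,\qquad\mathbb E\|\Phi_0-P_tg\|^2\le\theta^{-1}\sum_zg(z)P_{2t}(z,z)\le A_0k\delta/\theta .$$
By Markov's inequality and (3), for large $n$ we have, with probability at least $1/2$,
$$\#Z/\theta\le4A_0k,\qquad\|\Phi_0-g\|\le2\sqrt{tk}.\tag{12}$$
We show that every $Z$ satisfying (12) contains an index $Y$ as in property 1. Since $\Pr(Y\subseteq Z)\le\pi_Y$, this proves the property.

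Split $Z$ repeatedly along cuts of $T$-weight less than $\zeta\theta$, until all the parts $Y_j$ are cohesive. There are at most $\#Z$ splits, so
$$\sum_{i<j}\langle1_{Y_i},T1_{Y_j}\rangle\le\zeta\theta\,\#Z .$$
The function $\Phi=\sum_j\phi_{Y_j}$ lies between $\min(1,\Phi_0)$ and $\Phi_0$. Since $g\le1$, this gives $|\Phi-g|\le|\Phi_0-g|$.

Consider the quadratic form $W=Q_S-(1+4\eta)\|\cdot\|^2$. We have $W(g)\le-3\eta k$. If $t$ is small enough in terms of $\eta$ and $b$, then (12) gives $W(\Phi)\le-2\eta k$. For $b\ge2$, the entrywise bound $\Gamma_b^S\le\Gamma_b$ shows that the associated bilinear form satisfies
$$W(\phi_{Y_i},\phi_{Y_j})\ge-b\langle\phi_{Y_i},R_b\phi_{Y_j}\rangle\ge-b\theta^{-2}\langle1_{Y_i},T1_{Y_j}\rangle .$$
Consequently
$$\sum_jW(\phi_{Y_j})\le-2\eta k+2b\zeta\,\#Z/\theta\le-\eta k\le-\frac{\eta}{4A_0}\sum_j\frac{\#Y_j}\theta .$$
So some part $Y$ satisfies
$$Q_S(\phi_Y)+\frac\eta{4A_0}\frac{\#Y}\theta\le(1+4\eta)\|\phi_Y\|^2.\tag{13}$$
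By (11), $\mathcal E(\psi_Y)+b\|\psi_Y-\phi_Y\|^2\le Q_S(\phi_Y)\le2\|\phi_Y\|^2$. If $b_0$ is large in terms of $\eta$, the right side of (13) is therefore at most $(1+5\eta)\|\psi_Y\|^2$. Thus $Y$ belongs to the family and satisfies the required inequality. ∎

The last lemma says that, for a single test function, the sinks act at least as strongly as independent point potentials given by their truncated capacities, up to a small error.

**Lemma 4.** *Let $b,M\ge1$, $\phi\ge0$, $\psi=R_b\phi$ and $\tilde m=mM/(m+M)$. For all $\beta\ge0$,*
$$\log\mathbb E\,e^{-\beta\nu(Q_S(\phi)-\mathcal E(\psi))}\le-\nu\sum_x\big(1-e^{-\beta\tilde m(x)\psi(x)^2}\big)+\frac{2\beta\nu M^2}b\|\psi\|^2 .$$

**Proof.** Put $\gamma=M/\nu$. By (11),
$$Q_S(\phi)-\mathcal E(\psi)\ge F(N):=\min_u\big\{\langle u,(L+b)u\rangle+\gamma\langle N,(u-\psi)^2\rangle\big\}.$$
The function $F$ is bounded and nondecreasing, and $F(0)=0$. Let $\Gamma^N=(L+b+\gamma\operatorname{diag}N)^{-1}$. The minimizer is $u_N=\gamma\Gamma^N(N\psi)$, so $0\le u_N\le\gamma\Gamma_b(N\psi)$. Since $\Gamma^N(x,x)\le\Gamma_1(x,x)=\nu/m(x)$, the rank-one update formula gives
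$$D_x:=\nu\big(F(N+1_x)-F(N)\big)=\frac{\nu(\psi(x)-u_N(x))^2}{\gamma^{-1}+\Gamma^N(x,x)}\ge\tilde m(x)\psi(x)^2-2M\psi(x)u_N(x).$$
The function $1-e^{-y}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence
$$\sum_x(1-e^{-\beta D_x})\ge\sum_x\big(1-e^{-\beta\tilde m(x)\psi(x)^2}\big)-2\beta M\langle\psi,u_N\rangle .$$
For $0\le a\le\nu$ let $\mathcal Z(a)=\mathbb E_ae^{-\beta\nu F}$. By (4) and the monotonicity of $F$, we have $\mathbb E_a[N_xe^{-\beta\nu F}]\le\nu\mathcal Z(a)$. So
$$\mathbb E_a\big[\langle\psi,u_N\rangle e^{-\beta\nu F}\big]\le M\langle\psi,\Gamma_b\psi\rangle\mathcal Z(a)\le\frac Mb\|\psi\|^2\mathcal Z(a).$$
The first identity in (4) now yields
$$(\log\mathcal Z)'(a)\le-\sum_x\big(1-e^{-\beta\tilde m(x)\psi(x)^2}\big)+\frac{2\beta M^2}b\|\psi\|^2 .$$
Integrate from $0$ to $\nu$. ∎

**Proof of Theorem 1.** By (b) and a subsequence argument, we may assume either that $m\le\bar m$ for a constant $\bar m$, or that $\min m\to\infty$.

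*Proof of (i).* Let $E_U$ be the event $\lambda(U\setminus S,0)\le1$. It implies $\xi\le1$, and disjoint patches give independent events. It therefore suffices to show that every sequence of patches $U$ with $J=J_{1-\epsilon}(U)<\infty$ satisfies
$$-e^{(1+\epsilon)J}\log(1-\mathbb P(E_U))\to\infty.\tag{14}$$
Put $\eta=\epsilon/4$, and let $w$ attain $J$. Lemma 1 gives an $A_0$-flat $g$ supported in $U$ with $\mathcal R_{mw}(g)\le1-3\eta$. Let $k=\|g\|^2$.

In the hard case, $\langle w,g^2\rangle=o(k)$. By (6), (9) and (10), the set $B=\{g>\tau\}\subseteq U$ satisfies $\lambda(B,0)\le1$ and $J\ge(1-o(1))\nu\,\#B\to\infty$. Thus $\mathbb P(E_U)\ge e^{-\nu\#B}\ge e^{-(1+o(1))J}$, which gives (14).

In the soft case we first prove that, for $w'\in[0,1]^V$,
$$\mathcal R_{mw'}(g)\le1-\eta\quad\Longrightarrow\quad\mathbb P^{w'}(E_U)\to1.\tag{15}$$
For $b\ge1$, splitting the integral $\Gamma_b=\int_0^\infty e^{-bu}P_u\,du$ at time $t$ gives
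$$0\le\Gamma_1(x,x)-\Gamma_b(x,x)\le bt\,\Gamma_1(x,x)+P_t(x,x).$$
Since $\Gamma_1(x,x)\ge\nu/\bar m$, assumption (a) shows that $\kappa_b(x):=1/\Gamma_b(x,x)$ equals $(1+o(1))\kappa(x)$, uniformly in $x$, for each fixed $b$. Let $b\to\infty$ slowly enough that this remains true.

Put $\mu=N\kappa_bg$ and $u=\Gamma_b\mu$. Then $u\ge0$ everywhere and $u\ge g$ on $S$, so $f=(g-u)_+$ is supported in $U\setminus S$. Under $\mathbb P^{w'}$ the mean $\bar\mu$ of $\mu$ is at most $2\bar mg$ for large $n$. Write
$$\mathcal E(u)+b\|u\|^2=\langle\mu,\Gamma_b\mu\rangle=X+X',\qquad X=\sum_xN_x\kappa_b(x)g(x)^2 .$$
We have three estimates.

- $X$ has mean $\langle mw',g^2\rangle+o(k)$ and variance at most $4\bar m^2k/\nu$, which is $o(k^2)$ by (6).
- $X'$ is nonnegative and has mean $\langle\bar\mu,\Gamma_b\bar\mu\rangle\le4\bar m^2k/b=o(k)$.
- $\mathcal E(g,u)=\langle g-R_bg,\mu\rangle$ has absolute mean at most $\|g-R_bg\|\,\|\bar\mu\|$, which is $o(k)$ by (3).

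So, whp, $\mathcal E(f)\le\mathcal E(g-u)\le(1-\eta+o(1))k$ and $\|f\|\ge\|g\|-\|u\|=(1-o(1))\sqrt k$. This proves (15).

Passing to a subsequence, either $J\to\infty$ or $J$ is bounded. If $J\to\infty$, then (15) with $w'=w$ and (5) give $\mathbb P(E_U)\ge e^{-(1+o(1))J}$. If $J$ is bounded, then (6) and (7) give $\langle m(1-w),g^2\rangle=o(k)$. Hence (15) applies with $w'=1$, and $\mathbb P(E_U)\to1$. In both cases (14) holds.

*Proof of (ii).* Put $\eta=\epsilon/10$. Take $A$ and $b_0$ from Lemma 3, and let $\tau=\eta/(28A)$. Fix $M\ge4$ so large that
$$M\ge\bar m/\eta\quad\text{(soft case)},\qquad\frac8{M\tau^2}\le1\ \text{ and }\ h\Big(\frac8{M\tau^2}\Big)\ge\frac1{1+\eta}\quad\text{(hard case)}.$$
Then fix $b\ge\max(b_0,2M^2/\eta)$.

Suppose $\Sigma_+<1$. Then $J_{1+\epsilon}(V)>0$, so $\lambda(V,m)>1+\epsilon$. In the soft case $m\le(1+\eta)\tilde m$. In the hard case $\tilde m\ge M/2$ for large $n$. Either way,
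$$\lambda(V,\tilde m)\ge1+7\eta.\tag{16}$$

Take a member $\phi$ of the family in Lemma 3, with $\psi=R_b\phi$ and $k=\|\psi\|^2$. If $\mathcal E(\psi)>(1+5\eta)k$, then by (11) the event $Q_S(\phi)\le(1+5\eta)k$ is impossible, and we discard $\phi$. Otherwise, Lemma 4 and Markov's inequality bound the probability of this event by $e^{-j}$, where
$$j=\max_{\beta\ge0}\Lambda(\beta),\qquad\Lambda(\beta)=\nu\sum_x\big(1-e^{-\beta\tilde m(x)\psi(x)^2}\big)-\beta\nu\big((1+6\eta)k-\mathcal E(\psi)\big).$$
The maximum exists because $\Lambda(\beta)\to-\infty$. By (16) we have $\Lambda'(0)\ge\eta\nu k$, and also $\Lambda''\ge-M^2\nu k$. Therefore
$$j\ge\frac{\eta^2}{2M^2}\,\nu k.\tag{17}$$
At the maximizer $\beta>0$, put $w=e^{-\beta\tilde m\psi^2}$. The equation $\Lambda'(\beta)=0$ gives
$$\mathcal R_{\tilde mw}(\psi)=1+6\eta,\qquad j=\operatorname{Ent}(w).\tag{18}$$

List the remaining functions as $\psi_1,\psi_2,\dots$ with $j_1\le j_2\le\cdots$, and apply Lemma 2. We claim that
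$$J_{1+\epsilon}(U_i)\le(1+\eta)j_i\qquad(i\in\mathcal I).\tag{19}$$
In the soft case, (18) gives $\lambda(U_i,mw_i)\le(1+\eta)(1+6\eta)+\eta\le1+\epsilon$, which proves (19). In the hard case, $\lambda(U_i,0)\le1+\epsilon$. Removing all sinks from $U_i$ shows that $J_{1+\epsilon}(U_i)\le\nu\,\#\{\psi_i>\tau\}$. By (18), $\langle w_i,\psi_i^2\rangle\le4k_i/M$. So (10) and the choice of $M$ prove (19).

Let $c=\eta^3/(2M^2)$. For $i\le l$, (17) gives $e^{-j_l}\le e^{-(1-\eta)j_i}e^{-c\nu k_l}$. By (6), $1/k_l\le\nu$ for large $n$. Property 1 of Lemma 3 and property 3 of Lemma 2 now give
$$\begin{aligned}
\mathbb P(\xi\le1)&\le2\sum_l\pi_le^{-j_l}\le2\sum_l\pi_le^{-j_l}\,\nu\sum_{i\in\mathcal I,\,i\le l}\langle u_i,\psi_l\rangle\\
&\le2\Big(\max_x\sum_l\pi_l\psi_l(x)e^{-c\nu k_l}\Big)\sum_{i\in\mathcal I}\nu\|u_i\|_1e^{-(1-\eta)j_i}.
\end{aligned}$$
The bracket tends to $0$ by Lemma 3. By Lemma 2 and (17), $\nu\|u_i\|_1=O(j_i)=O(e^{\eta j_i})$. By (19), $(1-2\eta)j_i\ge(1-\epsilon)J_{1+\epsilon}(U_i)$. Since the $U_i$ are disjoint, the last sum is $O(\Sigma_+)$. ∎

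**Remark 1.** Let $K(r)=\min\{\#U:\lambda(U,0)\le r\}$ be the classical critical patch size. Clearly $I(r)\le\nu K(r)$. In the hard case, Lemma 1, (9) and (10) give $I(r)\ge(1-o(1))\nu K(r+2\eta\rho)$ for $r\le2\rho$ and any fixed $\eta\in(0,1)$. Theorem 2 then compares $\log s$ with $\nu K(\rho)$, as in the lattice theory of clearings.

**Remark 2.** Let the network be a connected graph, and let $f(x)=1$. If $f\ge1/2$ everywhere, then $\rho\|f\|^2\ge\rho n/4$. Otherwise a shortest path from $x$ to $\{f<1/2\}$, of length $l$, shows that $\mathcal E(f)+\rho\|f\|^2\ge1/(4l)+\rho l/4\ge\sqrt\rho/2$. Hence
$$m(x)/\rho\ge\min\big(s/4,\ \nu/(2\sqrt\rho)\big).$$
If $s\to\infty$ and $\rho=o(\nu^2)$, we are in the hard case. Assumption (a) follows, since $P_{t/\rho}(x,x)\le C_t\rho\Gamma_\rho(x,x)=C_t\nu\rho/m(x)$.

**Remark 3.** Take the complete bipartite graph $K_{l,n-l}$ with $n=l^2$, $\nu=1/l$ and $\rho=3/2$. Its spectral gap is $l$, so (a) holds. Suppose the small side has $j$ sinks and the large side has $j'$. Whp neither side consists only of sinks, and then $\xi$ is the least eigenvalue of a $2\times2$ matrix with trace $n$ and determinant $lj'+j(n-l-j')$. Thus $\xi\to1+\mathrm{Poisson}(1)$ in law, and there is no sharp threshold. Clearing the small side has entropy $1$ and gives $\lambda(V,mw)\le\nu(l+\rho)\to1$. So $\Sigma_-\ge e^{-2}$ for $\epsilon=1/4$, and conclusion (i) fails.

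**Proof of Theorem 2.** Since $m$ is constant, (b) holds.

*Proof under (a).* Take $\rho=1$. By Lemma 1 and (6), every patch of finite cost at level $1+\epsilon$ has size $\gg1/\nu$. Hence, on any network satisfying (a),
$$\Sigma_+\le o(s)\,e^{-(1-\epsilon)J_{1+\epsilon}(V)}.\tag{20}$$
The deadly case follows from Theorem 1(ii).

For the healthy case, put $\eta=\epsilon/4$ and let $w$ attain $I=I(1-\epsilon)$. Take an $A_0$-flat $g$ with $\mathcal R_{mw}(g)\le1-3\eta$, and let $k=\|g\|^2$. We apply Theorem 1(i) with $\eta$ in place of $\epsilon$. If $\mathcal R_m(g)\le1-\eta$, then $V$ has cost zero and $\Sigma_-\ge1$.

Otherwise $m\langle1-w,g^2\rangle\ge2\eta k\ge2\eta m\langle w,g^2\rangle$, so $\langle1-w,g^2\rangle\ge\eta k$. By (7), $\nu k\le2I/\eta^2=O(\log s)$. Apply Lemma 2 to the list of images of $g$ under all automorphisms. The average of these images is the constant $\|g\|_1/n$. Averaging property 3 gives
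$$k\le\#\mathcal I\cdot Ck\cdot A_0k/n ,$$
so $\#\mathcal I\ge cs/\log s$ for some $c>0$. Each $U_i$ has $J_{1-\eta}(U_i)\le I$. Therefore
$$\Sigma_-\ge\frac{cs}{\log s}\,s^{-(1+\eta)/(1+\epsilon)}\to\infty .$$

*Proof for graphs of bounded degree $\Delta$.* We use the original weights and pass to subsequences freely.

We may assume $m\ge\rho/2$. Indeed, if $m<\rho/2$, then $I((1+\epsilon)\rho)=0$, so only survival needs proof. The function $\rho\Gamma_\rho(x,x)$ increases continuously from $1/n$. So there is $\rho'<\rho$ whose effective mortality equals $\rho'/2$. At $\rho'$ the healthy condition holds with $\epsilon=1/2$, and survival at $\rho'$ implies survival at $\rho$.

Now $\rho/2\le m\le\nu(\Delta+\rho)$, so $\rho=O(\nu)$ and $\rho\to0$. If (a) holds, we are done. Otherwise, along a subsequence, $P_{t/\rho}(x,x)\ge c\nu$ for some fixed $t,c>0$. We show that then $I(\rho)=O(1)$ and the habitat is healthy whp, which proves the theorem.

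The function $f=P_{t/(2\rho)}1_x$ satisfies $\|f\|_1=1$ and $\|f\|^2\ge c\nu$. Also $\mathcal E(f)\le C_t\rho^2\Gamma_\rho(x,x)=O(\rho\nu)$. Let $\operatorname{vol}(\ell)$ be the size of a ball of radius $\ell$, and let $f_\ell(y)$ be the average of $f$ over the ball of radius $\ell$ about $y$. Applying Cauchy–Schwarz along a geodesic and averaging over automorphisms gives the inequality of Coulhon and Saloff-Coste [6]:
$$\|f-f_\ell\|^2\le2\ell^2\mathcal E(f).$$
Take $\ell=\lfloor c'\rho^{-1/2}\rfloor$ with $c'>0$ small. Then $\|f\|/2\le\|f_\ell\|\le\operatorname{vol}(\ell)^{-1/2}$, so $\operatorname{vol}(\ell)=O(1/\nu)=O(\ell^2)$.

We use the following result of Tessera and Tointon [18, Corollary 1.5 with $d=2$]. There is a constant $C$ such that, if a locally finite vertex-transitive graph has $\operatorname{vol}(\ell)\le\ell^3/C$ for some $\ell\ge C$, then $\operatorname{vol}(\ell')\le C(\ell'/\ell)^2\operatorname{vol}(\ell)$ for all $\ell'\ge\ell$.

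Fix a large integer $i_0$. Some $\ell'=2^i\ell$ with $i_0\le i<3i_0$ satisfies $\operatorname{vol}(2\ell')\le16\operatorname{vol}(\ell')$, since otherwise $256^{i_0}\le C\,64^{i_0}$. The test function $(2\ell'-\operatorname{dist}(x,\cdot))_+$ shows that a ball $B$ of radius $2\ell'$ has
$$\lambda(B,0)\le16\Delta/\ell'^2\le\rho ,$$
provided $i_0$ is large. Since $\nu\operatorname{vol}(4\ell')=O(1)$, we get $I(\rho)=O(1)$. There are at least $n/\operatorname{vol}(4\ell')\to\infty$ disjoint such balls, and each is sink-free with probability bounded away from zero. Whp one of them is sink-free. ∎

**Proof of Theorem 3.**

*Proof of (i).* Take $\rho=a\nu\bar\kappa$ with $a>0$ fixed. The nonzero eigenvalues of $L$ lie in $[c\Delta,2\Delta]$. So $L^+(x,x)\asymp1/\Delta$ and $\rho\asymp\nu\Delta=o(\lambda_2)$. Uniformly in $x$,
$$P_{t/\rho}(x,x)\le\frac1n+e^{-t\lambda_2/\rho}=o(\nu),\qquad\Gamma_\rho(x,x)=\frac1{n\rho}+(1+o(1))L^+(x,x)\sim L^+(x,x).$$
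Thus (a) holds and we are in the soft case. A minimizer for $\lambda(V,mw)$ of unit norm has energy $O(\rho)=o(\lambda_2)$, so it is within $o(1)$ of a constant in $\ell^2$. Hence, uniformly in $w$,
$$\lambda(V,mw)=n^{-1}\sum_xm(x)w(x)+o(\rho).$$
The mean of $m$ is $(1+o(1))\rho/a$. If $a>1$ and $\epsilon$ is small, then $J_{(1-\epsilon)\rho}(V)=0$, so $\Sigma_-\ge1$. If $a<1$ and $\epsilon$ is small, then $\lambda(V,mw)\le(1+\epsilon)\rho$ forces the mean of $1-w$ to be bounded away from zero. So $J_{(1+\epsilon)\rho}(V)\ge c's$, and $\Sigma_+\to0$ by (20). Theorem 1 applies in both cases.

*Proof of (ii).* Take $\rho=am_*$ with $a>0$ fixed. The hypothesis gives $m_*^{d/2}=o(\nu)$ and $nm_*^{d/2}\to\infty$. The standard estimates $P_t(x,x)=p_t+O(1/n)$ and $p_t\sim(4\pi t)^{-d/2}$ then give (a) and $m\sim m_*$.

Dilation shows that $\Theta_d(y)\le\Theta_d(y/l^d)\le l^2\Theta_d(y)$ for $l\ge1$, so $\Theta_d$ is continuous. Since $\log s\sim z\nu m^{-d/2}$, Theorem 2 reduces the claim to showing that, for each $y>0$,
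$$\chi_n(y):=m^{-1}\min\Big\{\lambda(V,mw):m^{d/2}\sum_xh(w(x))\le y\Big\}\longrightarrow\Theta_d(y).$$

For the upper bound, take an admissible pair $(f,w)$ on $\mathbb R^d$ with $f$ smooth and compactly supported. Sample $f$ on $\sqrt m\,\mathbb Z^d$; its support fits in the torus because $nm^{d/2}\to\infty$. Average $w$ over the lattice cells. Jensen's inequality preserves the constraint, and the Riemann sums converge. So $\limsup\chi_n(y)\le\Theta_d(y)$.

For the lower bound, take a discrete minimizer $(f,w)$ with $\|f\|=1$, so that $\mathcal E(f)\le m$. Extend $f$ and $w$ to the continuous torus as functions $\bar f,\bar w$ that are constant on unit cells. Let $\tilde f$ be the multilinear interpolant of $f$. Then
$$\int|\nabla\tilde f|^2\le\mathcal E(f),\qquad\int(\tilde f-\bar f)^2\le C_d\,\mathcal E(f)=o(1).$$
So $\tilde f$ has Rayleigh quotient at most $m(\chi_n(y)+o(1))$ for the potential $m\bar w$.

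Multiply the periodic extension of $\tilde f$ by a translate of the first Dirichlet eigenfunction of the cube of side $n^{1/d}$. On averaging over translates, the cross term in the energy vanishes. Hence some translate raises the quotient by at most $d\pi^2n^{-2/d}=o(m)$. Set $\bar w=1$ outside that cube and rescale space by $\sqrt m$. After normalization this is an admissible pair for $\Theta_d(y)$, so $\Theta_d(y)\le\chi_n(y)+o(1)$. ∎

## 5 Conclusion

Under assumptions (a) and (b), survival among random sinks has a sharp deterministic criterion. Each sink acts through its capacity, each patch has an entropy cost for thinning its sinks, and the habitat is healthy when disjoint patches offer enough chances to pay that cost. Uniform mortality, partly cleared refuges and sink-free clearings correspond to $w=1$, $0<w<1$ and $w\in\{0,1\}$ in (1). For connected vertex-transitive graphs of bounded degree, the criterion covers the whole range $1\ll s\ll n$.

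Two cases are not covered. One is a fixed sink density with $\rho$ comparable to the degree, where (a) fails; this includes the threshold for random regular graphs with linearly many sinks. The other consists of networks with very uneven capacities, where Remark 3 shows that the threshold need not be sharp.
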